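# A Spectral Gradient Algorithm with the Chebyshev Local Rate for Nondegenerate $\ell_{2,1}$-Norm and Composite Convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the proximal gradient method can be fully accelerated near a nondegenerate solution by its stepsizes alone. The inverse stepsizes are obtained by sampling a cosine with range $[\ell,L]$ along any irrational rotation. We assume that the loss is convex and $C^2$ with an $L$-Lipschitz gradient, that the regularizer is closed and convex, that the minimizer is unique, and that the proximal map is differentiable at the corresponding point. For the $\ell_{2,1}$-norm, the last condition is strict complementarity.

Let $\kappa=L/\ell$. If the Hessian of the loss is at least $\ell$ on the active subspace, the asymptotic convergence factor is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This is the optimal worst-case factor for unregularized quadratics, and it holds although the curvatures of the loss and the regularizer need not commute. If only the sum of these curvatures is at least $4\ell$, and $\kappa\ge3$, the factor is at most $e^{-1/\sqrt\kappa}$. A safeguard gives the same asymptotic factors from every starting point. The order of the steps is essential: for large $\kappa$, independent steps with the same distribution make the linearized iteration unstable on a problem with two tasks.

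## 1 Introduction

Related learning tasks often depend on the same few features. Given data $(A_j,b_j)$ for $t$ tasks, these features can be selected by solving

$$\min_{X\in\mathbb R^{n\times t}}\ \frac12\sum_{j=1}^t\|A_jX_{:,j}-b_j\|_2^2+\mu\|X\|_{2,1},\tag{1}$$

where $\mu>0$ and $\|X\|_{2,1}=\sum_i\|X_{i,:}\|_2$. Liu, Ji and Ye [2] applied Nesterov's method to (1). Xiao, Wang and Liu [1] used no momentum. They varied the spectral coefficient, or inverse stepsize, of a proximal gradient step by the rule of Barzilai and Borwein [3]. Their method was the faster one in their experiments, but they proved no rate. This raises the question of whether varying the coefficient can replace momentum.

Without a regularizer, the answer for quadratics is classical. If the spectrum lies in $[\ell,L]$, Young's Chebyshev steps [4] approach the factor

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa=\frac L\ell,$$

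per iteration, and no first-order method does better uniformly in the dimension [10]. Arcsine-distributed coefficients attain $q$ [5], including sequences built from the golden ratio [6]. Altschuler and Parrilo [7] extended this to separable functions using independent random coefficients. All these arguments require the iteration matrices to commute.

For the proximal gradient method with prescribed steps, the best bound we know is the global $O(\kappa^{0.786\ldots}\log(1/\epsilon))$ bound of Bok and Altschuler [8]. They also observed that Chebyshev steps can cease to contract when a proximal map is inserted. The global exponent cannot be improved by prescribed nonnegative steps [9]. The order $\sqrt\kappa$ is available with momentum [10, 11]. It is also available locally by extrapolating a fixed proximal gradient map with Chebyshev weights [12], in which case the iteration matrices again commute.

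In this paper we determine what prescribed steps achieve locally for

$$\min_X\ \Phi(X)=F(X)+\Psi(X),\tag{2}$$

where $F$ is convex and $C^2$ with an $L$-Lipschitz gradient, and $\Psi$ is closed, proper and convex. Near a nondegenerate solution, a step with coefficient $\Lambda$ acts to first order as

$$(\Lambda I+C)^{-1}(\Lambda I-H),\tag{3}$$

where $H$ and $C$ are the curvatures of $F$ and $\Psi$ on the active subspace (compare [13]). For the $\ell_1$-norm, $C=0$ and the classical theory applies. For the $\ell_{2,1}$-norm, $C$ can be arbitrarily large, and the matrices (3) generally do not commute.

Our first contribution is a bound for products of the matrices (3) whose coefficients follow an irrational rotation. For $\ell I\preceq H\preceq LI$ and $C\succeq0$, the products decay at every rate larger than $q$, with a constant independent of $H$, $C$ and the dimension. A version of the bound allows singular $H$ (Theorem 1). The second contribution is a globally convergent algorithm that attains these factors asymptotically at a unique nondegenerate minimizer (Theorem 2). The third is an instance of (1), for each large $\kappa$, on which independent arcsine coefficients make the products grow exponentially (Theorem 3).

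Section 2 gives the preliminaries and the algorithm. Section 3 proves the rates, Section 4 treats random coefficients, and Section 5 concludes.

## 2 Algorithm

### 2.1 Notations and preliminaries

Vectors and the variable $X$ carry the Euclidean (Frobenius) norm, and linear maps carry the operator norm. The superscript $*$ denotes the conjugate transpose. For $\Lambda>0$, let

$$G_\Lambda(X)=\operatorname{prox}_{\Psi/\Lambda}\big(X-\Lambda^{-1}\nabla F(X)\big),\qquad D(X)=G_L(X)-X.$$

When $\Psi=\mu\|\cdot\|_{2,1}$, the search direction of [1] is $G_\Lambda(X)-X$. We use three standard facts:

- $G_L$ is nonexpansive.
- $\Phi(G_L(X))\le\Phi(X)-\frac L2\|D(X)\|^2$.
- $\partial\Phi(G_L(X))$ contains an element of norm at most $2L\|D(X)\|$.

Fix $0<\ell<L$, a phase $\theta\in\mathbb R$, and $\omega$ with $\omega/\pi$ irrational. Put

$$\theta_k=\theta+k\omega,\qquad\tau_k=\cos\theta_k,\qquad\delta=\frac\omega2,\qquad\sigma=\frac{L+\ell}{L-\ell}=\cosh\gamma,$$

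where $\gamma>0$. Then $q=e^{-\gamma}$.

### 2.2 Algorithm

We prescribe the spectral coefficients

$$\Lambda_k=\frac{L+\ell}2-\frac{L-\ell}2\cos(\theta+k\omega).\tag{4}$$

**Algorithm 1**

**Step 0.** Choose $X_0\in\operatorname{dom}\Psi$ and $\epsilon_0>0$. Set $S:=X_0$, $i:=1$, $k:=0$.

**Step 1.** Stop if $D(X_k)=0$.

**Step 2.** Compute $X^+=G_{\Lambda_{k+1}}(X_k)$.

**Step 3.** If $\|D(X^+)\|\le\epsilon_0/i$, set $X_{k+1}:=X^+$ and $i:=i+1$. Otherwise reject $X^+$: let $S'$ be whichever of $S$ and $X_k$ has the smaller value of $\Phi$, and set $S:=G_L(S')$, $X_{k+1}:=S$, $i:=1$.

**Step 4.** Set $k:=k+1$ and go to Step 1.

**Remark 1.** An accepted iteration is a unit step along the direction of [1], with (4) in place of the Barzilai–Borwein coefficient. It needs one new gradient. In contrast to [12], nothing is extrapolated, and every new iterate is the output of a proximal map. Step 3 allows the objective to increase. A similar residual test is used in [15]. ♯

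## 3 Convergence analysis

**Assumption 1.** $\Phi$ has a unique minimizer $X_\star$, and $\operatorname{prox}_\Psi$ is differentiable at $X_\star-\nabla F(X_\star)$.

Let $J$ be this derivative. A proximal map is the nonexpansive gradient of a convex function, so $J$ is symmetric and $0\preceq J\preceq I$. We call $\mathbb S=\operatorname{range}J$ the *active subspace*, and let $\Pi$ be the orthogonal projection onto it. On $\mathbb S$ define

$$H=\Pi\nabla^2F(X_\star)|_{\mathbb S},\qquad C=(J|_{\mathbb S})^{-1}-I\succeq0.$$

With

$$P=\sigma I-\frac{2H}{L-\ell},\qquad Q=\frac{2C}{L-\ell},\tag{5}$$

the matrix (3) for $\Lambda=\Lambda_k$ becomes

$$R_k=\big((\sigma-\tau_k)I+Q\big)^{-1}(P-\tau_kI).\tag{6}$$

We first bound $R_k\cdots R_1$. The plan is to encode a trajectory in one analytic function. The time shift then becomes a difference operator (Lemma 1), whose imaginary part is positive in a suitable inner product (Lemmas 2 and 3). This positivity takes the place of commutativity.

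For $\operatorname{Im}\varphi>0$, write $h=\cos\varphi$ and define

$$\pi_k(h)=\prod_{j=1}^k\frac{h-\tau_j}{\sigma-\tau_j},\qquad e_k(\varphi)=\frac1{(h-\tau_k)\,\pi_{k-1}(h)}\quad(k\ge1),$$

with $\pi_0=1$. Thus

$$(h-\tau_{k+1})e_{k+1}=(\sigma-\tau_k)e_k.\tag{7}$$

Let $g(\varphi)=\sin\frac{\varphi+\theta_1}2\big/\sin\frac{\varphi-\theta_0}2$, and define $\mathcal T=\frac12(\mathcal T_++\mathcal T_-)$ by

$$\mathcal T_+U(\varphi)=-\frac{(\sigma\cos(\varphi+\delta)-\cos\delta)\,U(\varphi)+(\sigma-\cos(\varphi+\omega))\,U(\varphi+\omega)/g(\varphi)}{\sin(\varphi+\delta)},$$

$$\mathcal T_-U(\varphi)=-\frac{(\sigma\cos(\varphi-\delta)-\cos\delta)\,U(\varphi)+(\sigma-\cos(\varphi-\omega))\,g(\varphi-\omega)\,U(\varphi-\omega)}{\sin(\varphi-\delta)}.$$

These operators do not depend on $k$. The polynomials $\pi_k$ form a basis of the type used by Askey and Wilson [14], and the next lemma is a contiguity relation for it.

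**Lemma 1.** $\mathcal Te_k=\sin\varphi\cdot e_{k+1}$ for every $k\ge1$.

*Proof.* Since $h-\tau_j=2\sin\frac{\theta_j+\varphi}2\sin\frac{\theta_j-\varphi}2$, telescoping gives

$$\frac{e_k(\varphi+\omega)}{g(\varphi)e_k(\varphi)}=v(\varphi),\qquad\frac{g(\varphi-\omega)e_k(\varphi-\omega)}{e_k(\varphi)}=v(-\varphi),\qquad v(\varphi)=\frac{\sin\frac{\varphi-\theta_k}2}{\sin\frac{\varphi+\theta_{k+1}}2}.$$

Put $\psi=\varphi+\delta$ and $\beta=(\varphi+\theta_{k+1})/2$. Then $v(\varphi)=\sin\psi\cot\beta-\cos\psi$ and $\psi+\delta-\beta=\beta-\theta_k$. Using $\cos(\psi+\delta)\cos\psi-\cos\delta=-\sin(\psi+\delta)\sin\psi$, we obtain

$$\frac{\mathcal T_+e_k}{e_k}=-\sigma\cot\beta+\frac{\cos(\beta-\theta_k)}{\sin\beta}=-(\sigma-\tau_k)\cot\frac{\theta_{k+1}+\varphi}2+\sin\theta_k.$$

The quotient $\mathcal T_-e_k/e_k$ is the negative of this expression evaluated at $-\varphi$. Hence

$$\frac{\mathcal Te_k}{e_k}=\frac{\sigma-\tau_k}2\Big(\cot\frac{\theta_{k+1}-\varphi}2-\cot\frac{\theta_{k+1}+\varphi}2\Big)=\frac{(\sigma-\tau_k)\sin\varphi}{h-\tau_{k+1}}.$$

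Now apply (7). ♯

Fix $\eta\in(0,\gamma)$ and put

$$c=\cosh\eta,\qquad s=\sinh\eta,\qquad b(x)=\sigma c-\cos x,\qquad\Delta(x)=c^2-\cos^2x=s^2+\sin^2x.$$

For real $x$,

$$\frac1{\sin(x+i\eta)}=\frac{c\sin x-is\cos x}{\Delta(x)},\qquad\cot(x+i\eta)=\frac{\sin x\cos x-isc}{\Delta(x)}.\tag{8}$$

**Lemma 2.** Let $\psi=x+i\eta$, $N=\operatorname{Diag}(b(x-\delta),b(x+\delta))$, and

$$B=-\frac1{\sin\psi}\begin{pmatrix}\sigma\cos\psi-\cos\delta&\sigma-\cos(\psi-\delta)\\ \sigma-\cos(\psi+\delta)&\sigma\cos\psi-\cos\delta\end{pmatrix}.$$

Then $\det B=1-\sigma^2$, and

$$\operatorname{Im}(Z^*N^{-1}BZ)\ge\frac s2\|N^{-1}BZ\|^2\qquad\text{for all }Z\in\mathbb C^2.$$

*Proof.* The determinant follows from $\cos(\psi-\delta)\cos(\psi+\delta)=\cos^2\psi+\cos^2\delta-1$.

Let $\bar b=\sigma c-\cos x\cos\delta>0$ and $p=\sigma\cos x-c\cos\delta$. Then $b(x\pm\delta)=\bar b\pm\sin x\sin\delta$. By (8),

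$$\operatorname{Im}B_{11}=\operatorname{Im}B_{22}=\frac{s\bar b}\Delta,\qquad B_{12}-\sin\delta=B_{21}+\sin\delta=\frac{-\bar b\sin x+isp}\Delta.$$

Therefore

$$\frac{BN-(BN)^*}{2i}=\frac{s\bar b}\Delta\,\Gamma,\qquad\Gamma=\begin{pmatrix}b(x-\delta)&p-is\sin\delta\\ p+is\sin\delta&b(x+\delta)\end{pmatrix}.$$

Since $\bar b^2-p^2=(\sigma^2-\cos^2\delta)\Delta$, we have

$$\det\Gamma=\bar b^2-p^2-\Delta\sin^2\delta=(\sigma^2-1)\Delta,\qquad\operatorname{tr}\Gamma=2\bar b.$$

So $\Gamma$ is positive definite, with least eigenvalue at least $\det\Gamma/\operatorname{tr}\Gamma$. This gives

$$\operatorname{Im}(\zeta^*BN\zeta)\ge\frac s2(\sigma^2-1)\|\zeta\|^2\qquad\text{for all }\zeta\in\mathbb C^2.$$

Let $\Sigma=\operatorname{Diag}(1,-1)$ and take $\zeta=\Sigma N^{-1}BZ$. The diagonal entries of $B$ are equal, so $B^{-1}=-\Sigma B\Sigma/(\sigma^2-1)$. Hence $Z=-\Sigma BN\zeta/(\sigma^2-1)$, and

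$$Z^*N^{-1}BZ=-\frac{\overline{\zeta^*BN\zeta}}{\sigma^2-1}.$$

Taking imaginary parts proves the claim. ♯

We regard $2\pi$-periodic functions of $\varphi$ as functions of $z=e^{i\varphi}$. Let $\mathcal H$ consist of the $\mathbb C^d$-valued functions in the Hardy space $H^2$ of the disc $|z|<e^{-\eta}$ that vanish at $0$. Note that

$$g=e^{-i(\theta_0+\theta_1)/2}\,\frac{1-e^{i\theta_1}z}{1-e^{-i\theta_0}z}.\tag{9}$$

All coefficients of $\mathcal T_\pm$ are holomorphic in $|z|<1$, and shifts of $\varphi$ are rotations of $z$. Thus $\mathcal T_\pm$ are bounded operators on $\mathcal H$, and they do not lower the order of a zero at $z=0$.

**Lemma 3.** Let $0<\lambda<1$. There is a continuous weight $w$, bounded above and below by positive constants depending only on $\sigma,\eta,\omega,\lambda$, with the following property. In the inner product $\langle U,V\rangle=\int_0^{2\pi}U^*V\,w\,dx$, taken along $\varphi=x+i\eta$,

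$$\operatorname{Im}\langle U,\mathcal TU\rangle\ge\frac{\lambda s}2\int_0^{2\pi}\|\mathcal TU\|^2\,\frac wb\,dx\qquad\text{for all }U\in\mathcal H.\tag{10}$$

Moreover, $\mathcal T$ is invertible on $\mathcal H$.

*Proof.* By (9), $\log|g|=\operatorname{Re}\sum_{j\ge1}g_jz^j$ with $|g_j|\le2/j$. For an integer $m$, define on $\varphi=x+i\eta$

$$\chi(x)=\operatorname{Re}\sum_{j=1}^m\frac{g_jz^j}{e^{ij\omega}-1},\qquad\varrho(x+\omega)=\frac{e^{2\chi(x+\omega)-2\chi(x)}}{|g(\varphi)|^2},\qquad w=\frac{|\sigma-h|^2e^{-2\chi}}b.$$

The denominators in $\chi$ are nonzero because $\omega/\pi$ is irrational. The weight is positive because $|h|\le c<\sigma$. For fixed $m$, its bounds are independent of $\theta$. Also $|\log\varrho|\le4\sum_{j>m}e^{-j\eta}/j$, so $\varrho\to1$ uniformly in $x$ and $\theta$ as $m\to\infty$.

Write $V_\pm=\mathcal T_\pm U$. Apply Lemma 2 with $\psi=\varphi+\delta$, coordinate by coordinate, to

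$$Z=e^{-\chi(x)}\begin{pmatrix}(\sigma-\cos\varphi)\,U(\varphi)\\ (\sigma-\cos(\varphi+\omega))\,U(\varphi+\omega)/g(\varphi)\end{pmatrix}.$$

The definitions of $\mathcal T_\pm$ give

$$BZ=e^{-\chi(x)}\begin{pmatrix}(\sigma-\cos\varphi)\,V_+(\varphi)\\ (\sigma-\cos(\varphi+\omega))\,V_-(\varphi+\omega)/g(\varphi)\end{pmatrix}.$$

Integrate over $x$, and shift the variable by $\omega$ in the terms from the second row. This yields

$$\int\operatorname{Im}(U^*V_++\varrho\,U^*V_-)\,w\,dx\ge\frac s2\int(\|V_+\|^2+\varrho\|V_-\|^2)\frac wb\,dx.\tag{11}$$

Let $\mathcal E=\int(\|V_+\|^2+\|V_-\|^2)\,w/b\,dx$, and suppose $|\varrho-1|\le\frac12$. The norm of $B^{-1}$ is bounded in terms of $\sigma$ and $\eta$. Integrating $\|Z\|^2\le\|B^{-1}\|^2\|BZ\|^2$ therefore gives

$$\langle U,U\rangle\le K_1\mathcal E,\qquad K_1=K_1(\sigma,\eta).$$

By this bound and Cauchy–Schwarz, replacing $\varrho$ by $1$ changes each side of (11) by at most $K_2(\sigma,\eta)\sup|\varrho-1|\,\mathcal E$. For $m$ large enough, depending only on $\sigma,\eta,\lambda$, we conclude that

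$$\operatorname{Im}\langle U,\mathcal TU\rangle\ge\frac{\lambda s}4\,\mathcal E.$$

This implies (10), since $\|V_+\|^2+\|V_-\|^2\ge2\|\mathcal TU\|^2$ pointwise. It also gives $\operatorname{Im}\langle U,\mathcal TU\rangle\ge\lambda s\langle U,U\rangle/(4K_1)$, so $\mathcal T$ is invertible by the Lax–Milgram theorem. ♯

Define

$$\vartheta(y)=\frac{y^2-1}{2(\sigma y-1)}\qquad(y\ge1).$$

This function is strictly increasing, because $\sigma y^2-2y+\sigma>0$.

**Theorem 1.** Let $0\le\eta_0<\gamma$, $c_0=\cosh\eta_0$ and $r>e^{\eta_0-\gamma}$. There is a constant $K=K(\sigma,\eta_0,\omega,r)$ such that

$$\|R_{j+k}\cdots R_{j+1}\|\le Kr^k\qquad(j\ge0,\ k\ge1)$$

for every phase $\theta$ and all real symmetric matrices $P,Q$, of any order $d$, satisfying

$$Q\succeq0,\qquad-I\preceq P\preceq\sigma I,\qquad P\preceq c_0I+\vartheta(c_0)Q.\tag{12}$$

In particular, if $-I\preceq P\preceq I$ and $Q\succeq0$, the bound holds for every $r>q$.

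*Proof.* Since $\theta$ is arbitrary, we may take $j=0$. Choose $\eta\in(\eta_0,\gamma)$ with $e^{\eta-\gamma}<r$. Choose $\lambda\in(0,1)$ with $\lambda\vartheta(c)\ge\vartheta(c_0)$, and use the inner product of Lemma 3. Consider the bounded operator

$$\mathcal B=\frac{P-hI}{\sin\varphi}-Q\,\mathcal T^{-1}\qquad\text{on }\mathcal H.$$

*Inverting $\mathcal B$.* Let $V=\mathcal TU$. Constant matrices commute with $\mathcal T$, so

$$-\operatorname{Im}\langle V,QU\rangle=\operatorname{Im}\langle Q^{1/2}U,\mathcal TQ^{1/2}U\rangle.$$

By (8) and (10),

$$\operatorname{Im}\langle V,\mathcal BV\rangle\ge\int\frac s\Delta\,V^*\Big[cI-\cos x\,P+\frac{\lambda\Delta}{2b}\,Q\Big]V\,w\,dx.$$

The matrix in brackets is at least $(c-c_0)I$. For $\cos x\le0$, this follows from $P\succeq-I$. For $u=\cos x>0$, it follows from (12) and

$$\frac{\lambda\Delta}{2b}=\lambda u\,\vartheta(c/u)\ge u\,\vartheta(c_0).$$

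As $\Delta\le c^2$, the Lax–Milgram theorem shows that $\mathcal B$ is invertible, with $\|\mathcal B^{-1}\|\le c^2/(s(c-c_0))$.

*Recovering the trajectory.* Given $x_0\in\mathbb R^d$, let $V\in\mathcal H$ solve

$$\mathcal BV=-(P-\tau_1I)x_0\,e_1,\tag{13}$$

and put $U=\mathcal T^{-1}V$. The function $e_k$ has a zero of exact order $k$ at $z=0$. Hence there are unique vectors $x_1,x_2,\ldots$ such that $U=\sum_{k\ge1}x_ke_k$ as a formal power series in $z$. Since $\mathcal T$ does not lower the order of a zero, Lemma 1 gives, in the same sense,

$$\frac V{\sin\varphi}=\sum_{k\ge1}x_ke_{k+1}.$$

Substitute both series into (13), use (7), and compare the coefficients of $e_k$. We find

$$(P-\tau_kI)x_{k-1}=\big((\sigma-\tau_k)I+Q\big)x_k\qquad(k\ge1).$$

Thus $x_k=R_k\cdots R_1x_0$.

*Estimating $x_k$.* As a function of $h$, the quotient $V/\sin\varphi$ is holomorphic outside the ellipse $\mathcal C=\{\cos(x+i\eta):x\in\mathbb R\}$. The product $\pi_ke_{l+1}$ is a polynomial for $l<k$, equals $1/(h-\tau_{k+1})$ for $l=k$, and is $O(h^{-2})$ for $l>k$. The residue at infinity involves only finitely many terms of the formal series, so

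$$x_k=\frac1{2\pi i}\oint_{\mathcal C}\pi_k(h)\frac V{\sin\varphi}\,dh.$$

On $\mathcal C$ we have $|dh|=|\sin\varphi|\,dx$ and $|h-\tau_1|\ge c-1$. Cauchy–Schwarz and the bound on $\mathcal B^{-1}$ give

$$\|R_k\cdots R_1\|\le\Big(\frac{\max w}{\min w}\Big)^{1/2}\frac{c^2(\sigma+1)}{s(c-c_0)(c-1)}\ \max_{h\in\mathcal C}|\pi_k(h)|.\tag{14}$$

For $h\in\mathcal C$, the functions

$$\xi\mapsto\log|h-\cos\xi|-\log(\sigma-\cos\xi)\tag{15}$$

form a compact family of continuous periodic functions. Each has mean $\eta-\gamma$ by Jensen's formula. Averages of a continuous function along an irrational rotation converge uniformly to its mean. Hence $k^{-1}\log|\pi_k(h)|\to\eta-\gamma$, uniformly in $\theta$ and $h\in\mathcal C$. Since $e^{\eta-\gamma}<r$, the theorem follows from (14). ♯

**Remark 2.** Let $\omega=\pi(\sqrt5-1)$, $\theta=-\omega/2$, $\kappa\ge5$, $-I\preceq P\preceq I$ and $Q\succeq0$. Then, with an absolute constant $K_0$,

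$$\|R_k\cdots R_1\|\le q^k\exp\big(K_0\log^2(k\kappa)\big).$$

Indeed, $g\equiv1$ here, so we may take $\chi=0$. Choose $\eta=\min\{1/k,\gamma/2\}$. The prefactor in (14) is then polynomial in $k\kappa$, and the functions (15) have variation $O(\log(k\kappa))$. The first $k$ points of the golden rotation have discrepancy $O(\log(k+1)/k)$. Koksma's inequality bounds the error of an average by the variation times the discrepancy [16, Chapter 2], which gives the estimate. ♯

We now return to Problem (2).

**Lemma 4.** Under Assumption 1, uniformly for $\Lambda\in[\ell,L]$,

$$G_\Lambda(X_\star+E)=X_\star+M_\Lambda E+o(\|E\|),\qquad M_\Lambda=(\Lambda I+C)^{-1}\Pi\big(\Lambda I-\nabla^2F(X_\star)\big).$$

*Proof.* Let $E'=G_\Lambda(X_\star+E)-X_\star$, so $\|E'\|\le(1+\kappa)\|E\|$. The matrix $W=\Lambda(E-E')-\nabla F(X_\star+E)$ belongs to $\partial\Psi(X_\star+E')$. Hence $X_\star+E'=\operatorname{prox}_\Psi(X_\star+E'+W)$. Expanding at $X_\star-\nabla F(X_\star)$ gives

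$$(I-J+\Lambda J)E'=J\big(\Lambda I-\nabla^2F(X_\star)\big)E+o(\|E\|).$$

Finally, $I-J+\Lambda J\succeq\min\{1,\ell\}I$ and $(I-J+\Lambda J)^{-1}J=(\Lambda I+C)^{-1}\Pi$. ♯

**Theorem 2.** Suppose that Assumption 1 holds, together with one of the following:

(a) $H\succeq\ell I$. In this case put $\rho=q$.

(b) $H+C\succeq4\ell I$ and $\kappa\ge3$. In this case put $\rho=e^{-1/\sqrt\kappa}$.

Then the iteration $X_k=G_{\Lambda_k}(X_{k-1})$, started sufficiently near $X_\star$, satisfies

$$\limsup_{k\to\infty}\|X_k-X_\star\|^{1/k}\le\rho.\tag{16}$$

From any $X_0\in\operatorname{dom}\Psi$, Algorithm 1 either stops at $X_\star$, or rejects only finitely many steps and satisfies (16).

*Proof.* We first verify (12) for the matrices (5). Its first two conditions follow from $C\succeq0$ and $0\preceq H\preceq LI$. In case (a), the third holds with $c_0=1$.

In case (b), let $\varepsilon=\sigma-1\le1$ and $c_0=1+\varepsilon/4$. Then

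$$\vartheta_0:=\vartheta(c_0)=\frac{8+\varepsilon}{8(5+\varepsilon)}\in\Big[\frac3{16},\frac15\Big].$$

From $H\succeq\vartheta_0H\succeq\vartheta_0(4\ell I-C)$ we get

$$P\preceq(\sigma-4\vartheta_0\varepsilon)I+\vartheta_0Q\preceq c_0I+\vartheta_0Q.$$

With $y=\sinh(\gamma/2)$ we have $\sinh(\eta_0/2)=y/2$, and therefore

$$\gamma-\eta_0=2\int_{y/2}^y\frac{du}{\sqrt{1+u^2}}\ge\tanh\frac\gamma2=\frac1{\sqrt\kappa}.$$

Thus $e^{\eta_0-\gamma}\le\rho$ in both cases.

*Local convergence.* Fix $\rho<r'<r<1$. Each $M_{\Lambda_k}$ maps into $\mathbb S$ and equals $R_k$ on $\mathbb S$. By Theorem 1, every product of $k$ consecutive such maps has norm at most $K(r')^k$, for some $K\ge1$. Choose a ball about $X_\star$ on which the remainder in Lemma 4 is at most $(r-r')\|E\|/K$. Write $E_k=X_k-X_\star$. While the iterates remain in this ball, variation of constants gives

$$\|E_{j+k}\|\le K(r')^k\|E_j\|+(r-r')\sum_{l=0}^{k-1}(r')^{k-1-l}\|E_{j+l}\|.$$

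By induction, if $K\|E_j\|$ is less than the radius of the ball, then

$$\|E_{j+k}\|\le Kr^k\|E_j\|\qquad\text{for all }k\ge0.\tag{17}$$

The constants do not depend on $j$. This proves local convergence. A sequence that converges to $X_\star$ eventually satisfies (17) for every $r\in(\rho,1)$, which gives (16).

*Global convergence.* We claim that $D(Y_j)\to0$ implies $Y_j\to X_\star$. On any sphere about $X_\star$, the function $\Phi-\Phi(X_\star)$ has a positive lower bound. By convexity, subgradients at points outside that sphere are bounded away from zero. The third fact in Section 2.1 now gives $G_L(Y_j)\to X_\star$, and the claim follows.

Suppose there are infinitely many rejections. Each lowers $\Phi(S)$ by at least $\frac L2\|D(S')\|^2$. Hence $D(S')\to0$ and $S\to X_\star$. Once $S$ is close enough to $X_\star$, (17) shows that the $i$-th trial point after the restart satisfies

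$$\|D(X^+)\|\le2\|X^+-X_\star\|\le2Kr^i\|S-X_\star\|\le\epsilon_0/i$$

for every $i\ge1$. No further rejection occurs, a contradiction.

After the last rejection, the test in Step 3 forces $D(X_k)\to0$. Hence $X_k\to X_\star$, and (16) follows from the local part. ♯

The next result describes when the hypotheses hold. Part (ii) is a standard genericity argument (compare [17]).

**Proposition 1.** (i) Let $\Psi=\mu\|\cdot\|_{2,1}$. Suppose that the minimizer is unique and that $\|\nabla F(X_\star)_{i,:}\|_2<\mu$ for each zero row $i$ of $X_\star$. Then Assumption 1 holds, and $\mathbb S$ consists of the matrices supported on the nonzero rows of $X_\star$. For Problem (1), we also have $H+C\succ0$.

(ii) Let $F$ and $\Psi$ be as in (2). For almost every $Y$ such that $\Phi-\langle Y,\cdot\rangle$ has a minimizer, this perturbed problem satisfies Assumption 1 and $H+C\succ0$.

Whenever $H+C\succ0$, case (b) of Theorem 2 applies for all sufficiently small $\ell$.

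*Proof.* (i) The proximal map acts on rows by $u\mapsto(1-\mu/\|u\|)_+u$, which is smooth where $\|u\|\ne\mu$. The rows of $X_\star-\nabla F(X_\star)$ have norm less than $\mu$ at the zero rows of $X_\star$. At a nonzero row $x$, they have norm $\|x\|+\mu$. Differentiation gives the stated $\mathbb S$, and the block of $C$ for the row $x$ is

$$\frac\mu{\|x\|}\Big(I-\frac{xx^\top}{\|x\|^2}\Big).$$

For Problem (1), let $(H+C)E=0$ with $E\in\mathbb S$. Then $A_jE_{:,j}=0$ for all $j$, and each row of $E$ is a multiple of the corresponding row of $X_\star$. So $\Phi$ is affine on a short segment through $X_\star$ in the direction $E$. Uniqueness forces $E=0$.

(ii) The map $\Theta(U)=U-\operatorname{prox}_\Psi U+\nabla F(\operatorname{prox}_\Psi U)$ is Lipschitz. The minimizers $X$ of the perturbed problem correspond homeomorphically to the points $U=X-\nabla F(X)+Y$ of $\Theta^{-1}(Y)$.

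By Rademacher's theorem and the area formula, for almost every $Y$ the following holds at each such $U$: the map $\operatorname{prox}_\Psi$ is differentiable, and $\Theta'(U)=I-J+\nabla^2F(X)J$ is nonsingular. The minimizers are then isolated, so by convexity there is only one. If $(H+C)E=0$ with $E\in\mathbb S$, then $JE=E$ and $\nabla^2F(X)E=0$. Hence $\Theta'(U)E=0$, and $E=0$. ♯

## 4 Comparison with random coefficients

The coefficients (4) are asymptotically arcsine distributed on $[\ell,L]$. Independent coefficients with this law attain the factor $q$ for gradient descent on separable functions [7]. We show that they fail for the $\ell_{2,1}$-norm.

Take Problem (1) with $n=1$, $t=2$ and

$$A_1=\sqrt\ell,\qquad A_2=\sqrt L,\qquad\mu=\ell,\qquad b_j=\frac{A_j+\mu/A_j}{\sqrt2}.$$

Its minimizer is $X_\star=(1,1)/\sqrt2$, and Theorem 2(a) applies. Put $\varepsilon=\sigma-1=2/(\kappa-1)$. In the basis $(1,\pm1)/\sqrt2$, the matrix (6) with node $\tau$ is

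$$R(\tau)=\begin{pmatrix}\sigma-\tau&0\\0&\sigma+\varepsilon-\tau\end{pmatrix}^{-1}\begin{pmatrix}-\tau&1\\1&-\tau\end{pmatrix}.$$

We use the following known facts ([18]; see also [19, Chapter 7]). Consider independent, identically distributed matrices $R\in GL_2(\mathbb R)$ with $\mathbb E\log^+\|R^{\pm1}\|<\infty$, and let $\lambda_1\ge\lambda_2$ be their Lyapunov exponents. Then $\lambda_1+\lambda_2=\mathbb E\log|\det R|$. There is a stationary probability measure $\nu$ on the projective line, and it satisfies the entropy inequality

$$\mathbb E\,\mathrm{KL}(R\nu\,\|\,\nu)\le2(\lambda_1-\lambda_2).\tag{18}$$

Here $R\nu$ is the image measure and KL is relative entropy.

**Theorem 3.** Let $\tau_1,\tau_2,\ldots$ be independent with the arcsine law on $[-1,1]$. For all sufficiently large $\kappa$, almost surely,

$$\lim_{k\to\infty}\frac1k\log\|R(\tau_k)\cdots R(\tau_1)\|>0.$$

*Proof.* The integrability condition holds, and the limit is $\lambda_1$. All implied constants below are absolute, and $\varepsilon$ is small. For $u\ge0$ we have $\mathbb E\log|\cosh u\pm\tau|=u-\log2$. Hence

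$$\lambda_1+\lambda_2=-\operatorname{arcosh}(1+\varepsilon)-\operatorname{arcosh}(1+2\varepsilon)\ge-4\sqrt\varepsilon.\tag{19}$$

Let $d(\tau)$ be the total variation distance between $R(\tau)\nu$ and $\nu$. By (18) and Pinsker's inequality, $\mathbb E\,d(\tau)^2\le\lambda_1-\lambda_2$. So there are $\tau'\in[\frac15,\frac25]$ and $\tau''\in[\frac35,\frac45]$ at which $d=O(\sqrt{\lambda_1-\lambda_2})$.

For $\tau\in[\frac15,\frac45]$, the eigenvalues of $R(\tau)$ are within $O(\varepsilon)$ of $1$ and $-(1+\tau)/(1-\tau)$. Its eigenvectors are $(1,y)$ with $y=\pm1+O(\varepsilon)$. In a projective coordinate $\zeta$ given by this eigenbasis, $R(\tau)$ acts as multiplication by a number $a$ with $|a|\ge\frac54$. Thus, for every $u>0$,

$$\nu\{u<|\zeta|\le|a|u\}\le d(\tau).$$

Let $\Omega(\tau)$ be the set of directions at angular distance more than $\varepsilon^3$ from both eigendirections. It is covered by $O(\log(1/\varepsilon))$ such sets, so

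$$\nu(\Omega(\tau))=O\big(d(\tau)\log(1/\varepsilon)\big).\tag{20}$$

We claim that $\Omega(\tau')$ and $\Omega(\tau'')$ cover the projective line. The eigenvector equation is

$$(\sigma-\tau)(1-y^2)=\varepsilon y(y-\tau).$$

Its right side is positive near $y=\pm1$, so both roots satisfy $|y|<1$. Rewrite the equation as $f_1(y)=\tau f_2(y)$, where

$$f_1(y)=\sigma(1-y^2)-\varepsilon y^2,\qquad f_2(y)=1-y^2-\varepsilon y.$$

If the claim failed, a root $y$ for $\tau'$ would lie within $O(\varepsilon^3)$ of a root for $\tau''$. Since $\tau''-\tau'\ge\frac15$, both $f_1(y)$ and $f_2(y)$ would be $O(\varepsilon^3)$. But

$$|f_1(y)-\sigma f_2(y)|=\varepsilon|y|(\sigma-y)\ge\varepsilon^2/2,$$

a contradiction.

The claim and (20) give $\lambda_1-\lambda_2\ge c_1/\log^2(1/\varepsilon)$ for an absolute constant $c_1>0$. Adding (19) shows that $\lambda_1>0$ when $\varepsilon$ is small. ♯

## 5 Conclusions

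Near a nondegenerate minimizer, the spectral coefficient can replace momentum. When the loss is strongly convex on the active subspace, the coefficients (4) give the Chebyshev factor $q$ for the $\ell_{2,1}$-norm and for any other closed convex regularizer. The corresponding bound in Theorem 1 cannot hold with $r<q$, even for $Q=0$, by the minimax property of Chebyshev polynomials. The square-root dependence persists when only the total curvature is positive definite. Theorem 3 shows that these results depend on the order of the coefficients as well as on their distribution.

The rates for the nonlinear problem are asymptotic, and the method needs the bounds $\ell$ and $L$. We have not bounded the time needed to reach the local regime, and we report no numerical experiments. Degenerate minimizers, and the rate of the Barzilai–Borwein rule used in [1], are not covered.

## References

1. Xiao Y, Wang Q, Liu L. Applications of spectral gradient algorithm for solving matrix $\ell_{2,1}$-norm minimization problems in machine learning. PLoS ONE, 11 (2016), e0166169.
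2. Liu J, Ji S, Ye J. Multi-task feature learning via efficient $\ell_{2,1}$-norm minimization. Conference on Uncertainty in Artificial Intelligence, 2009.
3. Barzilai J, Borwein JM. Two-point step size gradient methods. IMA Journal of Numerical Analysis, 8 (1988), 141–148.
4. Young D. On Richardson's method for solving linear systems with positive definite matrices. Journal of Mathematics and Physics, 32 (1953), 243–255.
5. Pronzato L, Zhigljavsky A. Gradient algorithms for quadratic optimization with fast convergence rates. Computational Optimization and Applications, 50 (2011), 597–617.
6. Zhigljavsky A, Pronzato L, Bukina E. An asymptotically optimal gradient algorithm for quadratic optimization with low computational cost. Optimization Letters, 7 (2013), 1047–1059.
7. Altschuler JM, Parrilo PA. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.
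8. Bok J, Altschuler JM. Accelerating proximal gradient descent via silver stepsizes. arXiv:2412.05497.
9. Liu K, Ye Y. Silver rate is (almost) optimal for gradient descent: the strongly convex case. arXiv:2609.26873.
10. Nesterov Y. Introductory Lectures on Convex Optimization. Kluwer, 2004.
11. Upadhyaya M, Berg Thomsen D, Dieuleveut A, Taylor AB. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.
12. Wadayama T, Takabe S. Chebyshev inertial iteration for accelerating fixed-point iterations. arXiv:2001.03280.
13. Liang J, Fadili J, Peyré G. Activity identification and local linear convergence of forward–backward-type methods. SIAM Journal on Optimization, 27 (2017), 408–437.
14. Askey R, Wilson J. Some basic hypergeometric orthogonal polynomials that generalize Jacobi polynomials. Memoirs of the American Mathematical Society, 54 (1985), no. 319.
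15. Zhang J, O'Donoghue B, Boyd S. Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations. SIAM Journal on Optimization, 30 (2020), 3170–3197.
16. Kuipers L, Niederreiter H. Uniform Distribution of Sequences. Wiley, 1974.
17. Drusvyatskiy D, Lewis AS. Generic nondegeneracy in convex optimization. Proceedings of the American Mathematical Society, 139 (2011), 2519–2527.
18. Ledrappier F. Positivity of the exponent for stationary sequences of matrices. In Lyapunov Exponents, Lecture Notes in Mathematics 1186, Springer, 1986, 56–73.
19. Viana M. Lectures on Lyapunov Exponents. Cambridge University Press, 2014.
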